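\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\title{Limits of the Component-wise EM Algorithm for Gaussian Mixtures under a Random Update Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ha}{{\hat\alpha}}

\begin{document}
\maketitle

{\bf Abstract}: The component-wise EM algorithm for mixtures (CEMM) of Celeux, Chr\'etien, Forbes and Mkhadri updates one component per iteration. Their main theorem says that its accumulation points are stationary, provided the likelihood has compact level sets. We strengthen it for mixtures of $J\ge2$ Gaussians in $\R^d$ with unknown proportions, means and variance matrices. We assume no compactness, but the sample must have size $n>(J+2)(d+1)(d+2)$ and lie outside a Lebesgue null set. In the cyclic order, either the likelihood tends to infinity or the whole sequence converges geometrically. Suppose next that the component to be updated is drawn at random, possibly adaptively, with probabilities bounded away from zero. Then, from {\em every} nonstationary initial mixture, almost surely, either the likelihood tends to infinity or the iterates converge geometrically to a nondegenerate local maximum with $J$ distinct components and positive proportions. No noise is added to the parameters or to the step lengths. We show that this last statement fails for EM and for cyclic CEMM.

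\section{Introduction}

The EM algorithm (Dempster, Laird and Rubin 1977) is the usual tool for fitting a finite mixture. Its general theory concerns stationary points. Wu (1983) gave conditions under which accumulation points are stationary, Vaida (2005) and Chr\'etien and Hero (2008) studied convergence of the whole sequence, and Kunstner, Kumar and Schmidt (2021) bounded the rate at which stationarity is approached. Following the space-alternating idea of Fessler and Hero (1994), Celeux, Chr\'etien, Forbes and Mkhadri (2001) introduced CEMM. They proved that its accumulation points, in the cyclic order, are stationary points of the likelihood under the constraint on the proportions; see Chr\'etien, Hero and Perdry (2012) for penalized versions. They assume compact level sets, which the unbounded likelihood of an unrestricted Gaussian mixture does not have. They also suggest that component-wise updating helps near saddle points, and mention varying and adaptive orders as a subject for research.

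Avoidance of saddle points is mostly known for {\em almost every} initial point. This is the form of the results of Jin et al.\ (2016) for first-order EM, of Lee et al.\ (2019) for cyclic coordinate descent, and of Chen, Li and Li (2025) for randomized coordinate descent. Such results say nothing about a start with equal proportions, equal variances or means placed at data points, since these starts form a null set. Two works that treat all initial points of a given kind are the closest to ours. Chen, Li and Lu (2023) consider coordinate descent with random coordinates and continuously distributed random step lengths. They require nondegenerate saddle points at which each coordinate direction has an unstable component. Balanov and Bendory (2026) prove that population EM for univariate mixtures with a known common variance and enough fitted components reaches the true density from all starts with positive proportions and distinct means.

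Here we show that randomness in the order of CEMM is enough. For almost every sample of size $n>(J+2)(d+1)(d+2)$, and from every nonstationary start, a run with bounded likelihood almost surely converges to a nondegenerate local maximum. The proof looks for a subspace that is invariant under all the linearized updates, an idea familiar from products of random matrices (Furstenberg and Kifer 1983). Mixtures raise three specific difficulties. First, stationary points with repeated components are not isolated (Fukumizu, Akaho and Amari 2002). Second, a proportion might tend to zero, and the limit need not then be a saddle point of the likelihood. Third, at the saddle points where all components are equal, the linearized updates do share a contracted subspace, so that no first-order argument can exclude these points. We exclude them by a second-order obstruction.

Section \ref{emsec} sets the notation. Section \ref{cemsec} describes the algorithm and states the convergence results. Section \ref{exsec} gives examples showing why the restrictions are there, and Section \ref{concsec} concludes. The longer proofs are in the appendices.

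\section{The EM algorithm for Gaussian mixtures}
\label{emsec}

Fix $J\ge2$ and a sample $y_1,\ldots,y_n$ in $\R^d$, and write $\av f=\frac1n\sum_if(y_i)$. For $\alpha=(\mu,\Sigma)$ with $\Sigma$ positive definite, $\varphi_\alpha$ is the Gaussian density and $\E_\alpha$ its expectation. Let $\Theta$ be the set of $\theta=(p_j,\alpha_j)_{j\le J}$ with all $p_j>0$, and $\Theta'$ the subset where $\sum_jp_j=1$. Put
\[
a_j=p_j\varphi_{\alpha_j},\qquad g=\sum_ja_j,\qquad t_j=a_j/g,\qquad L(\theta)=n\av{\log g}.
\]
Let $\PP$ be the space of polynomials of degree at most two on $\R^d$. Its dimension is $m=(d+1)(d+2)/2$. We give $\PP_\alpha=\{q\in\PP:\E_\alpha q=0\}$ the inner product $\E_\alpha[qr]$. Throughout, the sample {\em lies on no quadric}: no nonzero $q\in\PP$ vanishes at every $y_i$.

The E-step computes the $t_j(y_i)$. The M-step replaces each $a_j$ by the multiple $a_j^+$ of a Gaussian density determined by
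\begin{equation}\label{mom}
\int q\,a_j^+=\av{q\,t_j},\qquad q\in\PP.
\end{equation}
For a function $g$ that is positive on the sample, set
\[
G_g(\alpha)=\av{\varphi_\alpha/g},\qquad
\omega_i(\alpha)=\frac{\varphi_\alpha(y_i)}{n\,g(y_i)\,G_g(\alpha)}.
\]
Up to normalization, $G_g-1$ is the gradient function of Lindsay (1983). Let $M_g(\alpha)$ be the mean and variance matrix of the sample under the probability weights $\omega_i(\alpha)$. Then (\ref{mom}) reads
\begin{equation}\label{upd}
p_j^+=p_j\,G_g(\alpha_j),\qquad \alpha_j^+=M_g(\alpha_j),
\end{equation}
and these formulas remain analytic across $p_j=0$. With $\KL(a',a)=\int\{a'\log(a'/a)-a'+a\}$, Jensen's inequality for the weights $\omega_i$ gives
\begin{equation}\label{jensen}
G_g(M_g(\alpha))\ge G_g(\alpha)\exp\KL(\varphi_{M_g(\alpha)},\varphi_\alpha).
\end{equation}

We identify a variation of $\alpha$ with the variation $q\in\PP_\alpha$ of $\log\varphi_\alpha$. The derivative of $G_g$ in that direction is $G_g(\alpha)\sum_i\omega_iq(y_i)$, so the critical points of $G_g$ are the fixed points of $M_g$. At such a point, the differential of $M_g$ is the positive definite operator $S_\alpha$ on $\PP_\alpha$ defined by
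\[
\E_\alpha[r\,S_\alpha q]=\sum_i\omega_i(\alpha)\,q(y_i)r(y_i),
\]
and the Hessian of $G_g$ is $G_g(\alpha)(S_\alpha-I)$. If $q$ has degree one, then $q^2\in\PP$ and $\E_\alpha[q\,S_\alpha q]=\E_\alpha[q^2]$. Hence, when $1$ is not an eigenvalue, {\em $S_\alpha$ has eigenvalues on both sides of $1$, and all its eigenvectors have degree two.}

\section{Component-wise EM in cyclic and random order}
\label{cemsec}

\subsection{The CEMM algorithm}

Let $F_j$ apply (\ref{upd}) to component $j$ and leave the others alone. CEMM is the recursion
\[
\theta^{k+1}=F_{j_k}(\theta^k),\qquad \theta^0\in\Theta'.
\]
Its iterates lie in $\Theta$, though not always in $\Theta'$. The order is {\em cyclic} if $(j_k)$ repeats the word $1,\ldots,J$, which we call a cycle. It is {\em randomized} if, for some $\varepsilon>0$,
\[
\mathbb P(j_k=j\mid\mathcal F_k)\ge\varepsilon\quad\mbox{for all $j$ and $k$},\qquad
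\mathcal F_k=\sigma(j_0,\ldots,j_{k-1}).
\]
This includes independent uniform draws. It also includes any cyclic or adaptive rule that is replaced by a uniform draw with a fixed small probability. We use the following standard fact.

\begin{lemma}\label{rec}
Let $E_k\in\mathcal F_k$ and $E_k'\in\mathcal F_\infty$ satisfy $\mathbb P(E_k'\mid\mathcal F_k)\ge c>0$. Almost surely, if $E_k$ occurs infinitely often, then so does $E_k\cap E_k'$.
\end{lemma}
{\bf Proof}. Let $U_N=\bigcup_{k\ge N}E_k\cap E_k'$. For $k\ge N$ we have $\mathbb P(U_N\mid\mathcal F_k)\ge c$ on $E_k$. By L\'evy's zero-one law, this conditional probability tends to the indicator of $U_N$. \hfill$\Box$

\subsection{Lagrangian representation of CEMM}

As in Celeux et al.\ (2001), consider
\[
\Lambda(\theta)=L(\theta)-n\Big(\sum_jp_j-1\Big).
\]
When $\log a_j$ moves in the direction $q\in\PP$, the derivative of $\Lambda$ is $n(\av{qt_j}-\int qa_j)$. Thus the stationary points of $\Lambda$ are the common fixed points of the $F_j$. Multiplying all proportions of a point of $\Theta'$ by $s$ adds $n(\log s-s+1)$ to $\Lambda$. So $\Lambda$ on $\Theta$ and $L$ on $\Theta'$ have the same stationary points and the same local maxima.

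The next identity is the proximal inequality of Celeux et al., with its remainder made explicit.

\begin{proposition}\label{gainprop}
Let $t(y_i)=(t_\ell(y_i))_{\ell\le J}$, and mark with $+$ the quantities at $F_j(\theta)$. Then
\begin{equation}\label{gain}
\Lambda(F_j(\theta))-\Lambda(\theta)=n\,\KL(a_j^+,a_j)+\sum_i\KL\big(t(y_i),t^+(y_i)\big).
\end{equation}
\end{proposition}
{\bf Proof}. We have $\log(g^+/g)=t_j\log(a_j^+/a_j)+\sum_\ell t_\ell\log(t_\ell/t_\ell^+)$. Sum over the sample and apply (\ref{mom}) to $q=\log(a_j^+/a_j)$. \hfill$\Box$

\medskip
Let $\ha$ consist of the sample mean and variance matrix, and let $\widehat\Theta$ be the set of $\theta\in\Theta$ with $\alpha_j=\ha$ for all $j$. The following lemma is related to the coordinate-wise injectivity of $t$ used by Celeux et al.

\begin{lemma}\label{inj}
Each $F_j$ is injective. If $\theta^0\in\Theta'$ is not stationary, then no $\theta^k$ is stationary and no $\theta^k$ lies in $\widehat\Theta$.
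\end{lemma}
{\bf Proof}. If $F_j(\theta)=F_j(\theta')$, the other components agree and $\av{q(t_j-t_j')}=0$ for $q=\log(a_j/a_j')$. Since $t_j-t_j'$ has the sign of $q$, the polynomial $q$ vanishes on the sample, so $q=0$. In particular a stationary point is its own only preimage.

Points of $\widehat\Theta\cap\Theta'$ are stationary, so $\theta^0\notin\widehat\Theta$. On $\widehat\Theta$, the map $F_j$ only replaces $p_j$ by $p_j/\sum_\ell p_\ell$, which takes every value in $(0,1)$ as $p_j$ varies. Since $p_j^+<1$ always, injectivity gives $F_j^{-1}(\widehat\Theta)=\widehat\Theta$. \hfill$\Box$

\subsection{Convergence of CEMM}

A {\em stationary mixture} is a measure $\nu=\sum_{h=1}^K\gamma_h\delta_{\beta_h}$, with $1\le K\le J$, $\gamma_h>0$ and distinct atoms $\beta_h$, such that $(\gamma_h,\beta_h)_h$ is stationary for the $K$-component version of $\Lambda$. We write $g_\nu=\sum_h\gamma_h\varphi_{\beta_h}$, $\tau_h=\gamma_h\varphi_{\beta_h}/g_\nu$, $G_\nu=G_{g_\nu}$ and $M_\nu=M_{g_\nu}$. The atoms are critical points of $G_\nu$ with value $1$. For $K=1$ the only stationary mixture is $\delta_\ha$. Finally, define $b_\alpha\in\PP_\ha$ by
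\[
\E_\ha[b_\alpha q]=\E_\alpha q,\qquad q\in\PP_\ha.
\]
The map $\alpha\mapsto b_\alpha$ is a change to moment coordinates, and it vanishes only at $\ha$.

\begin{assumption}\label{ass}
The sample lies on no quadric, and every stationary mixture $\nu$ has the following properties.
\begin{itemize}
\item[(a)] The Hessian of the $K$-component $\Lambda$ is nonsingular at $\nu$.
\item[(b)] At every critical point $\alpha$ of $G_\nu$, the eigenvalues of $S_\alpha$ are simple and differ from $1$. Also $G_\nu(\alpha)\ne1$ unless $\alpha$ is an atom.
\item[(c)] If $K\ge2$, the only projections of $\PP$ that are self-adjoint for the three forms $\E_{\beta_1}[qr]$, $\E_{\beta_2}[qr]$ and $\av{\tau_1\tau_2qr}$ are $0$ and $I$.
\item[(d)] If $K=1$, then $\av{rq^2}\ne\kappa\,\E_\ha[rq^2]$ for all eigenvectors $q,r$ of $S_\ha$, where $\kappa$ is the eigenvalue of $r$.
\item[(e)] If $K=1$, $\alpha\ne\ha$ is a critical point of $G_\nu$ and $q$ is an eigenvector of $S_\alpha$, then $\E_\alpha[qr]\ne0$ for $r=b_\alpha$ and for every eigenvector $r$ of $S_\ha$.
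\end{itemize}
\end{assumption}

This assumption involves neither the initial point nor the order. The next result, proved in Appendix \ref{genapp}, shows that it is generic.

\begin{proposition}\label{gen}
If $n>(J+2)(d+1)(d+2)$, Assumption \ref{ass} holds for Lebesgue-almost every sample in $\R^{dn}$.
\end{proposition}

Let $\mathcal A$ be the set of means and nonsingular variance matrices of probability weights on the sample. Its closure is compact, and $\alpha_j^k\in\mathcal A$ once component $j$ has been updated. Put $\nu^k=\sum_jp_j^k\delta_{\alpha_j^k}$. From now on, $c,C>0$ and $\rho\in(0,1)$ denote constants that may depend on the run. {\em Geometric} convergence means an error $O(\rho^k)$.

The following lemma does not need Assumption \ref{ass}. It already gives the conclusion of Celeux et al.\ without their compactness hypothesis.

\begin{lemma}\label{bound}
In the cyclic order, and almost surely in a randomized order, either $L(\theta^k)\to\infty$ or the following holds. Every weak accumulation point $\nu$ of $(\nu^k)$ is a stationary mixture, and $g^k\to g_\nu$ on the sample along the same subsequence. The set of these accumulation points is connected. Every accumulation point of $(\theta^k)$ in $\Theta$ is stationary.
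\end{lemma}
{\bf Proof}. As $p_j^k\le1$, the difference $\Lambda-L$ is bounded along the run. By (\ref{gain}), we may assume that $\Lambda(\theta^k)$ increases to a finite limit.

If $\alpha\in\mathcal A$ comes from weights $\omega_i$, then $\sum_i\omega_i(y_i-\mu)^{\sf T}\Sigma^{-1}(y_i-\mu)=d$. Averaging $\log\varphi_\alpha$ with these weights gives
\begin{equation}\label{det}
\max_i\varphi_\alpha(y_i)\ge\det(2\pi e\Sigma)^{-1/2}.
\end{equation}
Suppose that the updated component maximizes $a_j(y_i)$. Then $t_j(y_i)\ge1/J$, so $p_j^+$ and $\omega_i$ are at least $1/(nJ)$. The identity above, with the bound on $\det\Sigma$ over $\mathcal A$, gives $a_j^+(y_i)\ge c$. Any other update cannot decrease $\max_ja_j(y_i)$. Hence $g^k(y_i)\ge c$, and since $L$ is bounded, $g^k(y_i)\le C$ as well.

For $q\in\PP$ let $r_j^k(q)=\av{qt_j^k}-\int qa_j^k$. We have $\KL(a',a)\ge\int(\sqrt{a'}-\sqrt a)^2$, and the fourth moments of the $a_j^k$ are bounded. So (\ref{mom}), (\ref{gain}) and the Cauchy--Schwarz inequality give $r_{j_k}^k(q)\to0$. In a randomized order, Lemma \ref{rec} with $E_k=\{|r_j^k(q)|>\delta\}$ and $E_k'=\{j_k=j\}$ gives $r_j^k\to0$ for every $j$. In the cyclic order, $r_j^k(q)=\av{q(t_j^k-t_j^{k'})}$, where $k'\ge k-J$ is the time of the last update of $j$. This tends to zero by (\ref{gain}). The last claim of the lemma follows.

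Take a subsequence along which all $p_j^k,\mu_j^k,\Sigma_j^k$ converge. If the limit of $p_j^k$ is positive, that of $\Sigma_j^k$ is nonsingular by (\ref{det}). If it is zero, then $\av{t_j^k}\to0$, and so $a_j^k(y_i)\to0$. Passing to the limit in $r_j^k\to0$ proves the first claim. Finally, $\nu^k$ is a continuous function of the moments $(\int qa_j^k)_{j,q}$, which stay in a compact set and whose increments tend to zero. Its accumulation set is therefore connected. \hfill$\Box$

\medskip
Appendix \ref{th1app} contains the proof of our first theorem.

\begin{theorem}\label{th1}
Under Assumption \ref{ass}, let $\theta^0\in\Theta'$. In the cyclic order, and almost surely in a randomized order, one of the following holds.
\begin{itemize}
\item $L(\theta^k)\to\infty$.
\item $\theta^k$ converges geometrically to some $\theta^*=(p_j^*,\alpha_j^*)_j$ with nonsingular variance matrices, and $\nu=\sum_jp_j^*\delta_{\alpha_j^*}$ is a stationary mixture. Each $\alpha_j^*$ is a critical point of $G_\nu$. Either it is an atom and $p_j^*>0$, or $G_\nu(\alpha_j^*)<1$ and $p_j^*=0$.
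\end{itemize}
\end{theorem}

Our main result, proved in Appendix \ref{th2app}, rules out saddle points, repeated components and vanishing proportions.

\begin{theorem}\label{th2}
Under Assumption \ref{ass}, let the order be randomized, and let $\theta^0$ be any nonstationary point of $\Theta'$. Almost surely, one of the following holds.
\begin{itemize}
\item $L(\theta^k)\to\infty$.
\item $\theta^k$ converges geometrically to a point $\theta^*\in\Theta'$ with positive proportions and $J$ distinct components. This point is a local maximum of $L$ on $\Theta'$, with negative definite Hessian.
\end{itemize}
\end{theorem}

By Proposition \ref{gen}, both theorems apply with probability one to a sample of size $n>(J+2)(d+1)(d+2)$ that has a joint density. The mixture model need not be true, and $\theta^0$ may depend on the data in any way.

\section{Illustrative examples}
\label{exsec}

The first three examples hold under Assumption \ref{ass}. Let $\hat\theta\in\widehat\Theta$ have equal proportions. It is stationary, and by (\ref{split}) below it is not a local maximum.

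{\em Theorem \ref{th2} fails for EM.} Start with equal proportions and all $\alpha_j$ equal to some $\alpha\ne\ha$. This point is not stationary, and one EM iteration sends it to $\hat\theta$.

{\em Theorem \ref{th2} fails for cyclic CEMM.} We use the stable manifold theorem (Shub 1987). At a fixed point of a smooth local diffeomorphism, there is a smooth local manifold that is mapped into itself, whose points converge to the fixed point, and which is tangent to the spectral subspace of the eigenvalues of modulus less than one. Apply this to $F_J\circ\cdots\circ F_1$ at $\hat\theta$, whose differential is invertible and is computed from (\ref{sector}). It contracts the $J$-dimensional space associated with any eigenvalue $\lambda<1$ of $S_\ha$. Among variations of the proportions, it fixes those with sum zero and multiplies the sum by $(1-1/J)^J$. The stable manifold is thus transversal to $\Theta'$ and meets it in dimension at least $J$. The points of this intersection other than $\hat\theta$ are nonstationary and converge to $\hat\theta$.

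{\em The first alternative does occur.} By Assumption \ref{ass}(a), the stationary mixtures with $K$ atoms form a discrete set. This set is definable in the real exponential field, where discrete definable sets are finite by o-minimality (Wilkie 1996). Since $L$ is unbounded on $\Theta'$, we can start above the likelihoods of all stationary mixtures. Theorem \ref{th1} and (\ref{gain}) then force $L(\theta^k)\to\infty$.

{\em Some samples must be excluded.} Let $d=1$, and take a sample symmetric about $0$ with $1\le|y_i|\le1+\delta$. Start with all means equal to $0$. In any order the means remain $0$ and the updated variances lie in $[1,(1+\delta)^2]$, so $L$ stays bounded. For small $\delta$, each $\varphi_{(0,v)}(y_i)$ is strictly concave in $v$ on this interval. So is $G_g(0,v)$, which therefore has at most one critical point there. No stationary limit has distinct components.

\section{Concluding remarks}
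\label{concsec}

For generic samples of the stated size, a randomized order turns the stationarity guarantee of CEMM into a guarantee of local maximality, for runs with bounded likelihood and from every nonstationary start. This supports the suggestion of Celeux et al.\ about saddle points, with the qualification that the cyclic order does not suffice.

The results are asymptotic. They do not bound the time spent near a saddle point, and the maximum reached need not be the best one. We have not treated orders made of independent random permutations, and we do not know the smallest sample size for which Assumption \ref{ass} is generic.

\appendix

\section{Proof of Proposition \ref{gen}}
\label{genapp}

\subsection{Good samples}

We begin with a dimension count of the kind used by Sontag (2002).

\begin{lemma}\label{count}
Let $\psi(y,\xi)$ be analytic on $\R^d\times\Xi$, with $\Xi$ open in $\R^e$, and let $n>e$. For almost every sample, whenever $\nabla_y\psi(y_i,\xi)=0$ for all $i$, the function $\psi(\cdot,\xi)$ is constant.
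\end{lemma}
{\bf Proof}. Suppose that it is not constant. For each $i$, some partial derivative $h_i$ of $\psi$ in $y$ satisfies $h_i(y_i,\xi)=0$ and $\nabla_yh_i(y_i,\xi)\ne0$. For each of the countably many choices of $(h_i)$, these conditions define a manifold of dimension $nd+e-n<nd$. Its projection to $\R^{nd}$ is null. \hfill$\Box$

\medskip
Let $g=\sum_{h\le K}\gamma_h\varphi_{\beta_h}$, with $K\le J$, $\gamma_h>0$ and distinct $\beta_h$, and let $\tau_h=\gamma_h\varphi_{\beta_h}/g$. With all polynomials ranging over $\PP$, consider the families
\begin{align*}
\psi_1&=\textstyle\sum_hq_h\tau_h+(q_0+qq')\varphi_\alpha/g,\\
\psi_2&=\textstyle\sum_hq_h\tau_h+qq'\tau_1\tau_2&&(K\ge2),\\
\psi_3&=q_1+rr'+(q_0+qq')\varphi_\alpha/g&&(K=1),\\
\psi_4&=q_1+rr'+qq'+rq^2.
\end{align*}
Each has at most $(2J+4)m<n$ parameters, including $\gamma_h$, $\beta_h$ and $\alpha$. Call a sample {\em good} if it lies on no quadric and no nonconstant member of these families has zero gradient at every $y_i$. Almost every sample is good, by Lemma \ref{count}.

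The functions $e^Q$, for $Q\in\PP$ with $Q(0)=0$, are linearly independent over the polynomials. To see this, restrict to a generic line through $0$ and compare growth at infinity. After multiplication by $g$ or $g^2$, we obtain the following facts.
\begin{itemize}
\item $\sum_hq_h\tau_h$ is constant only if all $q_h$ equal the same constant.
\item If $\alpha$ is not an atom and $q_0+qq'\ne0$, then $\psi_1$ and $\psi_3$ are nonconstant. If $\deg qq'\ge3$, then $\psi_1$ is nonconstant even when $\alpha$ is an atom.
\item If $qq'\ne0$, then $\psi_2$ is nonconstant. Otherwise the single term $qq'\varphi_{\beta_1}\varphi_{\beta_2}$ would be the product of $g$ and a nonzero combination of the $e^Q$ with polynomial coefficients. In a lexicographic order on the exponents, such a product has distinct highest and lowest terms, because $K\ge2$.
\end{itemize}

\subsection{Property (a) and analytic branches}

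Stationary mixtures solve the square system $\av{q_h\tau_h}=\gamma_h\E_{\beta_h}q_h$, for $q_h\in\PP$ and $h\le K$. To include a critical point $\alpha$ that is not an atom, add the equations $\av{q_0\varphi_\alpha/g}=0$ for $q_0\in\PP_\alpha$. On $\PP_\alpha$ we use the orthonormal basis of Hermite polynomials in $\Sigma^{-1/2}(y-\mu)$.

Regard either system as a function of the sample and the unknowns. Suppose that, at a solution over a good sample, a linear combination of the equations has zero differential. Differentiation in the $y_i$ shows that $\sum_hq_h\tau_h+q_0\varphi_\alpha/g$ is constant. So $q_0=0$, and all $q_h$ equal a constant $s$. The combination is then $s(1-\sum_h\gamma_h)$, whence $s=0$.

The solutions over good samples thus lie in a manifold of dimension $nd$. By Sard's theorem for its projection to $\R^{nd}$, for almost every sample the Jacobian in the unknowns is invertible at all solutions. This proves (a). These solutions are covered by countably many analytic branches, defined on connected open sets of samples. An analytic function on such a set is either identically zero or nonzero almost everywhere. It therefore suffices to show that none of the remaining conditions fails on an open set along a branch.

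Say that a function $f$ on a branch has {\em influence} $\psi$ at a sample if $\nabla_{y_i}f=\nabla\psi(y_i)/n$ for every $i$. If the sample is good and $\psi$ is a nonconstant member of our families, then $df\ne0$. By implicit differentiation, a function of $\nu$ has influence $\sum_hq_h\tau_h$, and a function of $(\nu,\alpha)$ has influence $\sum_hq_h\tau_h+q_0\varphi_\alpha/g$.

Let $S$ be the matrix of $S_\alpha$, where $\alpha$ may be an atom, and identify elements of $\PP_\alpha$ with their coordinates. For fixed coordinates $q,q'$, the function $q'^{\sf T}Sq$ has influence
\begin{equation}\label{infl}
\sum_hq_h\tau_h+\Big(q_0+\frac{qq'}{G_\nu(\alpha)}\Big)\frac{\varphi_\alpha}g.
\end{equation}
Consequently, at a good sample,
\begin{equation}\label{dS}
q'^{\sf T}(dS)q\ne0\quad\mbox{whenever }\deg qq'\ge3.
\end{equation}

\subsection{Properties (b) to (e)}

{\em Property (b).} Every open set contains a smaller one on which the multiplicities of $S$ are constant and $S$ has an analytic orthonormal eigenbasis.

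Suppose that $Sq=q$ on an open set, for a unit vector $q$. Then $q^{\sf T}(dS)q=0$, so $q$ has degree one throughout, by (\ref{dS}) and continuity. Thus $dq$ has degree at most one. The functional $D(f)=\sum_i\omega_if(y_i)-\E_\alpha f$ vanishes on $\PP$ and on $q\PP$. For $q'=q^2-1\in\PP_\alpha$, differentiation of $Sq=q$ gives
\[
q'^{\sf T}(dS)q=-D(q'\,dq)=-D(q\cdot q\,dq)+D(dq)=0.
\]
This contradicts (\ref{dS}). So, almost everywhere, $1$ is not an eigenvalue and all eigenvectors have degree two.

If orthonormal eigenvectors $q,q'$ shared an eigenvalue on an open set, we would have $q'^{\sf T}(dS)q=0$, again contradicting (\ref{dS}). Finally, if $\alpha$ is critical and is not an atom, $G_\nu(\alpha)$ has the nonconstant influence $\varphi_\alpha/g+\sum_hq_h\tau_h$.

{\em Property (c).} At a good sample, the map from the sample to $(\beta_1,\beta_2)$ is a submersion. Indeed, a linear form in $(\beta_1,\beta_2)$ has influence $\sum_hq_h\tau_h$, where the form is minus the differential in $\nu$ of $\sum_h(\av{q_h\tau_h}-\gamma_h\E_{\beta_h}q_h)$. If this influence is constant, the form is a multiple of $\sum_hd\gamma_h$, and so it is zero.

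Let $D_1,D_2$ be the Gram matrices of the monomials of $\PP$ under $\E_{\beta_1},\E_{\beta_2}$. For some $(\beta_1,\beta_2)$, the eigenvalues of $D_1^{-1}D_2$ are simple. To see this, take $\beta_1=(0,I)$, and obtain $\beta_2$ by multiplying coordinate $a$ by $s^{3^a}$, for $a=1,\ldots,d$. Then $D_2=TD_1T$, where $T$ is diagonal with distinct powers of $s$. By the min-max principle, the ordered eigenvalues are within a fixed factor of those of $T^2$. They are therefore distinct for large $s$.

It follows that the eigenvalues are simple almost everywhere on a branch. For two eigenvectors $q,q'$, the function $\av{\tau_1\tau_2qq'}$ has a nonconstant influence of type $\psi_2$, so it is nonzero almost everywhere. A projection that is self-adjoint for $D_1$ and $D_2$ is diagonal in this eigenbasis. Self-adjointness for the third form then makes its diagonal entries equal.

{\em Property (d).} Take $q$ and $r$ of unit norm. As the eigenvalues are simple, a linear form in $dq$ can be written $q'^{\sf T}(dS)q$, and a linear form in $(dr,d\kappa)$ can be written $r'^{\sf T}(dS)r$. Here $\varphi_\ha/g=\tau_1=1$. By (\ref{infl}), the influence of $\av{rq^2}-\kappa\E_\ha[rq^2]$ is of type $\psi_4$. It has degree six, so it is nonconstant.

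{\em Property (e).} Suppose that $\E_\alpha[qr]=0$ on an open set, where $S_\alpha q=\kappa q$. The nonzero vector $\tilde r=r-\E_\alpha r$ is orthogonal to $q$, so $\tilde r=(\kappa I-S_\alpha)q'$ for a nonzero $q'\perp q$. Differentiation of $S_\alpha q=\kappa q$ gives $\tilde r^{\sf T}dq=q'^{\sf T}(dS_\alpha)q$. The other contributions to the differential of $\E_\alpha[qr]$ come from $\alpha$ and $\ha$, and from a term $r'^{\sf T}(dS_\ha)r$ when $r$ is an eigenvector. The influence is thus of type $\psi_3$ with $\deg qq'\ge3$. It is nonconstant, which is a contradiction. \hfill$\Box$

\section{Proof of Theorem \ref{th1}}
\label{th1app}

Consider a run in the second alternative of Lemma \ref{bound}. For large $k$, the first $k$ indices contain at least $ck$ disjoint cycles. In a randomized order this holds almost surely, by the martingale law of large numbers. By Assumption \ref{ass}(a) there are countably many stationary mixtures, so the connected set in Lemma \ref{bound} is a single point $\nu$. Hence $\nu^k\to\nu$, and $g^k\to g_\nu$ on the sample. Write $G=G_\nu$ and $M=M_\nu$.

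\medskip\noindent
{\em Step 1: each $\alpha_j^k$ converges.} By (\ref{det}), the sets $\{\alpha\in\mathcal A:G(\alpha)\le b\}$ are compact. By Assumption \ref{ass}(b), each contains finitely many critical points. Let $b>0$ not be a critical value. For large $k$,
\[
\alpha\in\mathcal A,\quad G(\alpha)\ge b\quad\Longrightarrow\quad G(M_{g^k}(\alpha))\ge b.
\]
When $G(\alpha)\le2b$, this follows by compactness, since $G(M(\alpha))>b$ by (\ref{jensen}). When $G(\alpha)>2b$, it follows from (\ref{jensen}) and the uniform convergence $G_{g^k}/G\to1$.

Such values $b$ are dense, so $G(\alpha_j^k)$ has a limit in $[0,\infty]$. The limit is at most $1$, since otherwise $p_j^k\to\infty$ by (\ref{upd}). Thus $\alpha_j^k$ stays in a compact set. Each accumulation point $\alpha$ satisfies $G(M(\alpha))=G(\alpha)$, so it is fixed by $M$. The increments of $\alpha_j^k$ therefore tend to zero, and $\alpha_j^k$ converges to one critical point $\alpha_j^*$.

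Call $j$ {\em live} if $\alpha_j^*$ is an atom, and {\em dead} otherwise. For dead $j$ we have $G(\alpha_j^*)<1$ by Assumption \ref{ass}(b), so $p_j^k\to0$ geometrically.

\medskip\noindent
{\em Step 2: $g^k$ converges geometrically.} Let $I_h=\{j:\alpha_j^*=\beta_h\}$. At $\theta=\theta^k$, put
\[
\bar p_h=\sum_{j\in I_h}p_j,\qquad \bar\alpha_h=\frac1{\bar p_h}\sum_{j\in I_h}p_j\alpha_j,\qquad \bar g=\sum_h\bar p_h\varphi_{\bar\alpha_h}.
\]
Define $R=R_1+R_2+R_3$, where
\[
R_1=\sum_h\big|(\bar p_h,\bar\alpha_h)-(\gamma_h,\beta_h)\big|^2,\quad
R_2=\sum_h\sum_{j\in I_h}p_j|\alpha_j-\bar\alpha_h|^2,\quad
R_3=\sum_{j\ \rm dead}p_j.
\]
Then $R\to0$. On the sample, $g-\bar g=O(R)$ and $g-g_\nu=O(\sqrt R)$. Let $Y_k=\lim_l\Lambda(\theta^l)-\Lambda(\theta^k)\ge0$. Expanding the logarithm, and using $G(\beta_h)=1$ and $\nabla G(\beta_h)=0$, we get
\begin{equation}\label{up}
Y_k=n\sum_jp_j\big(1-G(\alpha_j)\big)+O(R)=O(R).
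\end{equation}

Let $\Gamma(\alpha,g)=(G_g(\alpha)-1,\,M_g(\alpha)-\alpha)$. For $j\in I_h$,
\[
\Gamma(\alpha_j,g)=\Gamma(\bar\alpha_h,\bar g)+\big(0,(S_{\beta_h}-I)(\alpha_j-\bar\alpha_h)\big)+o(|\alpha_j-\bar\alpha_h|)+O(R).
\]
The first two terms are orthogonal for the $p_j$-weighted sum over $I_h$. The gradient of the $K$-component $\Lambda$ at $(\bar p_h,\bar\alpha_h)_h$ is $O(\max_h|\Gamma(\bar\alpha_h,\bar g)|)$. So Assumption \ref{ass}(a) gives $\sum_h\bar p_h|\Gamma(\bar\alpha_h,\bar g)|^2\ge cR_1$. The second term contributes at least $cR_2$ by (b), and the remainders have weighted norm $o(\sqrt R)$. For dead $j$ we have $|\Gamma(\alpha_j,g)|\ge c$. Altogether, for large $k$,
\begin{equation}\label{low}
\sum_jp_j|\Gamma(\alpha_j,g)|^2\ge cR.
\end{equation}

By (\ref{upd}) and (\ref{gain}), an update of $j$ at a late time increases $\Lambda$ by at least $cp_j|\Gamma(\alpha_j,g)|^2$. It changes $g$ by at most $Cp_j|\Gamma(\alpha_j,g)|$, so
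\begin{equation}\label{dg}
|g^{k+1}-g^k|\le C(Y_k-Y_{k+1})^{1/2}.
\end{equation}
Suppose that a cycle starts at time $k$. Until its own update, component $j$ is frozen, and $\Gamma$ is Lipschitz in $g$. Thus the left side of (\ref{low}) at time $k$ is at most $C(Y_k-Y_{k+J})$. With (\ref{up}) this gives $Y_{k+J}\le(1-c)Y_k$. Hence $Y_k$ tends to zero geometrically, and so does $g^k-g_\nu$ by (\ref{dg}).

\medskip\noindent
{\em Step 3: the parameters converge geometrically.} Fix $j$. Let $\alpha_{(l)}$ be the value of $\alpha_j$ after its $l$th update, and put $W_l=G(\alpha_j^*)-G(\alpha_{(l)})$. By Step 2, $\alpha_{(l+1)}=M(\alpha_{(l)})+O(\rho^l)$. From (\ref{jensen}) and Assumption \ref{ass}(b),
\[
c|\alpha_{(l)}-\alpha_j^*|^2\le W_l-W_{l+1}+C\rho^l,\qquad |W_l|\le C|\alpha_{(l)}-\alpha_j^*|^2.
\]
So $W_{l+1}\le(1-c')W_l+C\rho^l$ with $c'\in(0,1)$, and $W_l$ is bounded above by a geometric sequence. Summing the first inequality from $l$ to infinity shows that $\alpha_{(l)}$ converges geometrically. As $j$ is updated at least $ck$ times before time $k$, so does $\alpha_j^k$. For live $j$, the factors $G_{g^k}(\alpha_j^k)$ in (\ref{upd}) are then positive and equal to $1+O(\rho^k)$. Therefore $p_j^k$ converges geometrically to a positive limit. \hfill$\Box$

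\section{Proof of Theorem \ref{th2}}
\label{th2app}

\subsection{Directions of approach}

Call a family $A_1,\ldots,A_J$ of linear maps of a finite-dimensional space {\em dissipative} if there are a Euclidean norm and a quadratic form $B$, possibly indefinite, such that
\[
B(A_jx)\le B(x)-|A_jx-x|^2\quad\mbox{for all $j$ and $x$},
\]
and the common fixed vectors of the $A_j$ lie in the kernel of $B$. Call the family {\em admissible} if it is simultaneously block triangular and each family of diagonal blocks is dissipative.

Put $A=A_J\cdots A_1$. For a finite word $W$ of indices, possibly empty, let $A_W$ be the corresponding product. Define
\[
V=\{x:\ A^lA_Wx\to0\mbox{ as }l\to\infty,\mbox{ for every }W\}.
\]
This is a linear subspace, invariant under every $A_j$.

\begin{lemma}\label{dir}
Let the order be randomized, and let $X_k$ be $\mathcal F_k$-measurable vectors. Almost surely, the following holds for all admissible families at once. If $X_k\ne0$ for large $k$, $X_k\to0$ geometrically, and
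\begin{equation}\label{pert}
X_{k+1}=A_{j_k}X_k+O(\rho^k|X_k|),
\end{equation}
then every accumulation point of $X_k/|X_k|$ lies in $V$.
\end{lemma}
{\bf Proof}. For an integer $T$, call a sequence of indices $T$-regular if, for each $k\ge0$, all $J$ indices occur in the window of length $\lceil T(k+1)^{1/4}\rceil$ starting at $k$. Write $N_a(x)=\sum_{k\ge0}(k+1)^a|x_k|^2$.

{\em A deterministic estimate.} Take a dissipative family and a $T$-regular order. Let $x_{k+1}=A_{j_k}x_k+e_k$ tend to zero geometrically. We claim that, for $a\ge3$,
\begin{equation}\label{block}
N_{a-3}(x)\le C\big(|x_0|^2+N_{a+1}(e)\big),
\end{equation}
where $C$ depends only on the family, $a$ and $T$.

Put $\Delta_k=|A_{j_k}x_k-x_k|$ and $s_k=\sum_j|A_jx_k-x_k|$. The kernel condition gives $|B(x_k)|\le Cs_k^2$ and
\[
\Delta_k^2\le B(x_k)-B(x_{k+1})+C|e_k|(s_k+|e_k|).
\]
Multiply by $(k+1)^a$ and sum by parts. This gives $N_a(\Delta)\le CN_{a-1}(s)+CN_{a+1}(e)$.

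By regularity, $s_k\le C\sum_i(\Delta_i+|e_i|)$, where $i$ runs over the window starting at $k$. Each $i$ belongs to $O((i+1)^{1/4})$ windows. The Cauchy--Schwarz inequality therefore gives
\[
N_{a-1/2}(s)\le CN_a(\Delta)+CN_a(e)\le CN_{a-1}(s)+CN_{a+1}(e).
\]
All these sums are finite. The terms of $CN_{a-1}(s)$ beyond a fixed index can be absorbed on the left. The earlier ones are at most $C(|x_0|^2+N_0(e))$. Thus $N_{a-1/2}(s)\le C(|x_0|^2+N_{a+1}(e))$. Finally, $x_k\to0$ implies $|x_k|\le\sum_{i\ge k}(s_i+|e_i|)$, whence
\[
|x_k|^2\le C(k+1)^{3/2-a}\big(|x_0|^2+N_{a+1}(e)\big).
\]
This proves (\ref{block}).

For an admissible family with $h$ blocks, applying (\ref{block}) block by block gives $N_0(x)\le C(|x_0|^2+N_{4h}(e))$. Apply this to (\ref{pert}), started at a large time $k$ from which the order is $T$-regular. Then $N_{4h}(e)\le C\rho^{2k}N_0(x)$ can be absorbed, and
\begin{equation}\label{sq}
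\sum_{i\ge k}|X_i|^2\le C|X_k|^2,
\end{equation}
where $C$ depends only on the family and $T$.

{\em The random order.} Choose $T$ with $J\sum_k(1-\varepsilon)^{T(k+1)^{1/4}}\le1/2$. Given the past at any time, the future order is $T$-regular with probability at least $1/2$. Fix a word $W$ and an integer $N$. Let $E_k'$ be the event that the order from time $k$ consists of $W$, then $N$ cycles, then a $T$-regular sequence. Its conditional probability is at least $\varepsilon^{|W|+NJ}/2$. Apply Lemma \ref{rec} with $E_k=\{X_k\ne0,\ X_k/|X_k|\in O\}$, for all $W$, all $N$, and all $O$ in a countable base of the sphere.

Almost surely, then, for every accumulation point $x$ and all $W$ and $N$, there is a subsequence along which $X_k/|X_k|\to x$ and $E_k'$ occurs. On $E_k'$ the order from time $k+|W|$ is $(T+J)$-regular, whatever $N$ is. Apply (\ref{sq}) at that time, divide by $|X_k|^2$, and pass to the limit:
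\[
\sum_{l=0}^N|A^lA_Wx|^2\le C|A_Wx|^2.
\]
Since $C$ does not depend on $N$, we have $x\in V$. \hfill$\Box$

\subsection{Linearization at the limit}

Consider a run that converges as in Theorem \ref{th1}, with limit $\theta^*$ and stationary mixture $\nu$. Write $\pi_\ell=p_\ell^*$ and $\E_\ell=\E_{\alpha_\ell^*}$. In the linearized formulas, $g$, $t_\ell$ and $\omega_i$ are evaluated at $\theta^*$.

For live $\ell$, let $x_\ell\in\PP$ be the variation of $\log a_\ell$; we call it slot $\ell$ of the vector $x$. For dead $j$, let $u_j$ be the variation of $p_j$, and let $x_j'\in\PP_{\alpha_j^*}$ be that of $\alpha_j$. The variation of $\log g$ is
\[
f=\sum_{\ell\ \rm live}t_\ell x_\ell+\sum_{j\ \rm dead}u_j\varphi_{\alpha_j^*}/g.
\]
Differentiation of (\ref{mom}) and (\ref{upd}) gives the linearized updates
\begin{align}
\pi_\ell\E_\ell[q\,x_\ell^+]&=\av{q\,t_\ell(x_\ell-f)},&&q\in\PP,\label{live}\\
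\E_j[q\,x_j'^+]&=\textstyle\sum_i\omega_i(\alpha_j^*)\,q(y_i)(x_j'-f)(y_i),&&q\in\PP_{\alpha_j^*},\label{dead}
\end{align}
together with $u_j^+=G_\nu(\alpha_j^*)u_j$.

On the live variations use the inner product $(x|\tilde x)=\sum_\ell\pi_\ell\E_\ell[x_\ell\tilde x_\ell]$. Define a self-adjoint operator $H\le I$ by
\begin{equation}\label{H}
(x|Hx)=(x|x)-\sum_{\ell<\ell'}\av{t_\ell t_{\ell'}(x_\ell-x_{\ell'})^2}.
\end{equation}
The Hessian of $\Lambda$ in the live variables is $-nH$. Let $P_\ell$ be the projection on slot $\ell$. When $u=0$, the update (\ref{live}) is $I-P_\ell H$. Since $H\le I$, this family is dissipative with $B(x)=(x|Hx)$. The same holds for its restriction to an invariant subspace. It also holds for its quotient by a subspace $\mathcal N\subset\ker H$, because $P_\ell Hx\in\mathcal N$ for all $\ell$ implies $H^2x=0$, and so $Hx=0$.

Suppose that two live components $\ell,\ell'$ have the same limit $\alpha$. Let $q$ be an eigenvector of $S_\alpha$ with eigenvalue $\kappa>1$. Take $x_\ell=q/\pi_\ell$, $x_{\ell'}=-q/\pi_{\ell'}$, and the other slots zero. Then $f=0$ and
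\begin{equation}\label{split}
(x|Hx)=(\pi_\ell^{-1}+\pi_{\ell'}^{-1})(1-\kappa)\,\E_\alpha[q^2]<0.
\end{equation}

When $K=1$ we have $t_\ell=\pi_\ell$. Let $r$ be an eigenvector of $S_\ha$ with eigenvalue $\kappa$, or let $r=1$ and $\kappa=1$. The {\em sector} of $r$ consists of the vectors $(\zeta_\ell r)_\ell$ with real $\zeta_\ell$. It is invariant under $H$ and the $P_\ell$. With bars denoting $\pi$-weighted averages, update $\ell$ acts on it by
\begin{equation}\label{sector}
\zeta_\ell^+=\kappa(\zeta_\ell-\bar\zeta).
\end{equation}

Below we apply Lemma \ref{dir} to $X_k=X(\theta^k)$, for a map $X$ defined near $\theta^*$ and extended by zero. The map depends only on $\nu$, on the $\alpha_j^*$, and on whether $(\pi_\ell)=(\frac12,\frac12)$. By Assumption \ref{ass}(a,b) there are countably many such maps, so the lemma holds almost surely for all of them together. The matrices $A_j$ may depend on the random limit, which the lemma allows.

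\subsection{Limits with several atoms or with a dead component}

Suppose that $K\ge2$ or that some component is dead. Define $X=(u,w,v)$ as follows.
\begin{itemize}
\item $u$ lists the proportions of the dead components.
\item $w$ lists the $\alpha_\ell-\alpha_\ell^*$ for live $\ell$ and, if $K\ge2$, the differences $\sum_{\ell\in I_h}p_\ell-\gamma_h$.
\item $v$ lists the $v_j(\alpha_j)$ for dead $j$. Here $v_j$ is a smooth map whose zero set is the local stable manifold of $M_\nu$ at $\alpha_j^*$. Its differential at $\alpha_j^*$ is the orthogonal projection on the eigenvectors of $S_{\alpha_j^*}$ with eigenvalue greater than $1$.
\end{itemize}
To first order, $w$ is the class of $x$ modulo $\mathcal N$ when $K\ge2$. Here $\mathcal N\subset\ker H$ consists of the transfers of mass within each $I_h$. When $K=1$, $w$ is the part of $x$ in the nonconstant sectors.

The map $X$ is a submersion at $\theta^*$. On $\{X=0\}$ we have $g=g_\nu$ if $K\ge2$, and $g$ is proportional to $g_\nu$ if $K=1$. So each $F_j$ preserves $\{X=0\}$ near $\theta^*$. Taylor's formula in the variables $X$ gives
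\[
X(F_j(\theta))=A_jX(\theta)+O\big(|\theta-\theta^*|\,|X(\theta)|\big).
\]
By (\ref{live}) and (\ref{dead}), the $A_j$ are block triangular in the order $u,w,v$. The $w$-block is dissipative, as seen above. The $u$-block and the $v$-block are dissipative with $B=|u|^2$ and $B=-|v|^2$. Moreover $X_k\ne0$. Indeed, if a component is dead, then $u\ne0$; if none is, then $X_k=0$ would make $\theta^k$ stationary, against Lemma \ref{inj}. So Lemma \ref{dir} applies, and $V\ne\{0\}$.

Put $V_0=\{w:(0,w,0)\in V\}$. We record four facts.
\begin{enumerate}
\item[(i)] $V$ contains no nonzero vector $(0,0,v)$, because $A$ expands such vectors.
\item[(ii)] Suppose that a vector of $V$ has $u_j\ne0$. Apply $A_j-I$, and then $A_\ell-I$ for a live $\ell$. By (\ref{live}), $V_0$ contains the class of the vector supported in slot $\ell$ with $\E_\ell[qx_\ell]=\av{qt_\ell\varphi_{\alpha_j^*}/g}$ for $q\in\PP$. This class is nonzero. For $K\ge2$, take $q=1$. For $K=1$, it is a positive multiple of $b_{\alpha_j^*}$.
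\item[(iii)] Suppose that $(0,w,v)\in V$ with $w\ne0$. Then some live update changes $w$, for otherwise $w$ could not tend to zero under $A$. Applying that $A_\ell-I$ gives a nonzero element of $V_0$ supported in slot $\ell$.
\item[(iv)] Let $x$ represent an element of $V_0$, let $j$ be dead, and let $q$ be an eigenvector of $S_{\alpha_j^*}$ with eigenvalue greater than $1$. Applying $A_j-I$, and using (i) and (\ref{dead}), we get
\[
\sum_i\omega_i(\alpha_j^*)\,q(y_i)\sum_\ell t_\ell(y_i)x_\ell(y_i)=0.
\]
\end{enumerate}
By (i), (ii) and (iii), $V_0\ne\{0\}$.

\medskip\noindent
{\em The case $K\ge2$.} Let $\tilde V$ be the space of all representatives of elements of $V_0$, and put $U=\bigoplus_\ell P_\ell H\tilde V$. Invariance gives $U\subset\tilde V$, and (iii) gives $U\ne\{0\}$. Also $HU\subset H\tilde V\subset U$. Thus the orthogonal projection on $U$ is block diagonal, with blocks $\Pi_\ell$, and it commutes with $H$.

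This projection preserves $\ker(I-H)$. By (\ref{H}), and since the sample lies on no quadric, that kernel consists of the vectors whose slots are all equal. Hence all $\Pi_\ell$ equal one projection $\Pi$ of $\PP$, which is self-adjoint for every $\E_\ell[qr]$. The off-diagonal blocks of $H$ show that $\Pi$ is also self-adjoint for every form $\av{t_\ell t_{\ell'}qr}$ with $\ell\ne\ell'$. Take $\ell\in I_1$ and $\ell'\in I_2$. Assumption \ref{ass}(c) gives $\Pi=I$, so $V_0$ is the whole $w$-space.

If a component were dead, (iv) with $x_\ell=q$ and the other slots zero would give $\sum_i\omega_it_\ell(y_i)q(y_i)^2=0$, which is impossible. So all components are live. Every $w$ tends to zero under $A$, while $(x|Hx)$ does not increase. Therefore $H\ge0$. By (\ref{split}) the limit components are distinct, so $K=J$. By Assumption \ref{ass}(a), $H$ is positive definite. This is the second alternative of Theorem \ref{th2}.

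\medskip\noindent
{\em The case $K=1$ with a dead component.} Let an element of $V_0$ be supported in one slot, with value $r$. Then (iv) reads $\E_{\alpha_j^*}[qr]=0$. By Assumption \ref{ass}(e), $r$ is neither an eigenvector of $S_\ha$ nor a nonzero multiple of any $b_{\alpha_j^*}$ with $j$ dead. By (ii), it follows that $u=0$ on $V$.

Suppose that at least two components are live. By (iii), $V_0$ meets some slot $\ell$ in a nonzero subspace. This subspace is invariant under $A_\ell$, which acts there as $(1-\pi_\ell)S_\ha$. So it contains an eigenvector of $S_\ha$, a contradiction.

Suppose that only one component is live. Its $t_\ell$ equals $1+O(|u|)$ along the run, so $|w|\le C|u|$ just after each of its updates. An accumulation point of $X_k/|X_k|$ along these times lies in $V$, so it has $u=0$ and hence $w=0$. This contradicts (i).

\subsection{Limits at which all components coincide}

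It remains to exclude $K=1$ with all $J$ components live. Write $\E=\E_\ha$, and let $\Pi$ now be the orthogonal projection of $L^2(\varphi_\ha)$ on $\PP$. Use the coordinates $\xi_j=b_{\alpha_j}$.

{\em Second-order expansion.} The ratio $\varphi_{\alpha_j}/\varphi_\ha$ is the exponential of an element of $\PP$, and its projection on $\PP$ is $1+\xi_j$. Hence, on the sample,
\[
\varphi_{\alpha_j}/\varphi_\ha=1+\xi_j+\sigma_j+O(|\xi_j|^3),\qquad \sigma_j=\tfrac12(\xi_j^2-\Pi\xi_j^2).
\]
With bars denoting, in this formula only, averages for the weights $\tilde p_j=p_j/\sum_\ell p_\ell$, we obtain
\begin{equation}\label{exp}
t_j=\tilde p_j\big\{1+(\xi_j-\bar\xi)+(\sigma_j-\bar\sigma)-\bar\xi(\xi_j-\bar\xi)\big\}+O(|\xi|^3).
\end{equation}
The update is $p_j^+=\av{t_j}=\tilde p_j+O(|\xi|^2)$, and $\E[r\xi_j^+]=\av{rt_j}/\av{t_j}$ for $r\in\PP_\ha$.

Split $\xi$ into its part $z$ in the sectors with eigenvalue less than $1$ and its part $w$ in the sectors with eigenvalue greater than $1$. In the {\em balanced case}, where $J=2$ and $\pi_1=\pi_2=\frac12$, add to $w$ the sector $r=1$, with coordinates $p_j/\pi_j-1$. Set
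\[
X=(Z,w),\qquad Z=z\otimes z.
\]
Then $X_k\to0$ geometrically, and $X_k\ne0$ by Lemma \ref{inj}.

Let $T_j$ be the linear update (\ref{sector}) on the $z$-space. Since $|\xi|^2\le C|X|$, the expansion (\ref{exp}) gives (\ref{pert}) with
\[
A_j(Z,w)=\big((T_j\otimes T_j)Z,\ (I-P_jH)w+Q_jZ\big),
\]
where $Q_j$ is linear with values in slot $j$. We need $Q_j$ only on special tensors. Let $z=(\zeta_\ell q)_\ell$, where $q$ is a unit eigenvector with eigenvalue $\lambda<1$. Let $(w_\ell)$ be the coordinates of $w$ in the sector of a unit vector $r$ with eigenvalue $\kappa\ge1$. Since $\av{rq'}=\kappa\E[rq']$ for all $q'\in\PP$, (\ref{exp}) gives
\begin{equation}\label{second}
\begin{aligned}
\zeta_j^+&=\lambda(\zeta_j-\bar\zeta),\\
w_j^+&=\kappa(w_j-\bar w)+\chi\big(\zeta_j^2-\overline{\zeta^2}\big)-\eta\,\bar\zeta(\zeta_j-\bar\zeta),
\end{aligned}
\end{equation}
where
\begin{equation}\label{coef}
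\eta=\av{rq^2},\qquad 2\chi=\av{rq^2}-\kappa\,\E[rq^2].
\end{equation}

The family $(A_j)$ is admissible. The $w$-block is dissipative, as before. On the $z$-space $H$ is positive definite, and each $T_j$ is self-adjoint for $(\cdot|H\cdot)$, with eigenvalues $1$ and $\lambda(1-\pi_j)\in(0,1)$. The $T_j$ have no nonzero common fixed vector. So the $T_j\otimes T_j$ are self-adjoint, with spectrum in $(0,1]$ and no nonzero common fixed vector. They are dissipative with $B$ equal to the squared tensor norm. Lemma \ref{dir} now shows that $V$ contains a nonzero vector of the form $(z\otimes z,w)$, since such vectors form a closed cone.

{\em $V$ is a graph over its projection on the $Z$-space.} Otherwise $V$ contains some $(0,w)\ne0$. As in (iii), it then contains such a vector supported in one slot $\ell$. On that slot $A_\ell$ has the distinct eigenvalues $\kappa(1-\pi_\ell)$, so we can take the vector in a single sector. Applying $A_j-I$ for $j\ne\ell$ shows that $V$ contains this whole sector. Take a nonzero vector of the sector with $\bar w=0$. If $\kappa>1$, then $(w|Hw)<0$. If $\kappa=1$, the vector is fixed by every $A_j$. In neither case does it tend to zero under $A$, a contradiction.

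{\em The graph covers a whole sector.} Let $\mathcal C$ be the set of $z$ for which $z\otimes z$ lies in the projection of $V$. It is a real algebraic cone, it is not $\{0\}$, and it is invariant under all $T_j$ and $T_j^{-1}$. Take a nonzero $z\in\mathcal C$ and $j$ with $T_jz\ne z$. After normalization, $T_j^{-l}z$ converges to a vector supported in slot $j$, whose value is an eigenvector $q$ with eigenvalue $\lambda<1$.

We claim that $\mathcal C$ contains the sector of $q$, which we identify with $\R^J$. Suppose that $\mathcal C$ contains the coordinate subspace $\R^{\mathcal I}$, where $\mathcal I\ne\emptyset$, and let $\ell\notin\mathcal I$. For $\zeta\in\R^{\mathcal I}$ with $\bar\zeta\ne0$, the iterates of $\zeta$ under $T_\ell$ are infinitely many distinct points on the line through $\zeta$ in direction $\ell$. This line thus lies in $\mathcal C$. By closure $\R^{\mathcal I\cup\{\ell\}}\subset\mathcal C$, and the claim follows by induction.

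{\em The obstruction.} For each $\zeta\in\R^J$ and $z=(\zeta_\ell q)_\ell$, there is now a unique $w$ with $(z\otimes z,w)\in V$. Its coordinates in the sector of $r$ are quadratic forms $\Phi_\ell(\zeta)$. An update $j\ne\ell$ leaves $w_\ell$ unchanged, so $\Phi_\ell(T_j\zeta)=\Phi_\ell(\zeta)$. As above, $\Phi_\ell$ is then constant on lines in direction $j$. Hence $\Phi_\ell(\zeta)=c_\ell\zeta_\ell^2$ for real numbers $c_\ell$. By (\ref{second}), invariance of $V$ requires
\[
c_j\lambda^2(\zeta_j-\bar\zeta)^2=\kappa\Big(c_j\zeta_j^2-\sum_\ell\pi_\ell c_\ell\zeta_\ell^2\Big)+\chi\big(\zeta_j^2-\overline{\zeta^2}\big)-\eta\,\bar\zeta(\zeta_j-\bar\zeta)
\]
for all $j$ and $\zeta$.

Taking $\zeta=(1,\ldots,1)$ shows that the $c_j$ are equal. The $\pi$-weighted average over $j$ of the right side is zero, so their common value is zero. We are left with
\[
\chi\big(\zeta_j^2-\overline{\zeta^2}\big)=\eta\,\bar\zeta(\zeta_j-\bar\zeta).
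\]
Adding the same constant to all $\zeta_\ell$ gives $\eta=2\chi$. Taking for $\zeta$ the $j$th basis vector gives $\chi=\eta\pi_j$. Thus
\[
\eta=2\chi\qquad\mbox{and}\qquad\chi(1-2\pi_j)=0\quad\mbox{for all }j.
\]
Outside the balanced case some $\pi_j$ differs from $\frac12$, so $\chi=0$. For $r$ with $\kappa>1$, this contradicts (\ref{coef}) and Assumption \ref{ass}(d). In the balanced case take $r=1$. Then (\ref{coef}) gives $\eta-2\chi=\E[q^2]=1$, again a contradiction.

Almost surely, therefore, a run with bounded likelihood has $K\ge2$, and the second alternative of Theorem \ref{th2} holds. \hfill$\Box$

\bigskip
\noindent{\bf References}
\begin{description}
\item[ ] Balanov, A., and Bendory, T. (2026), ``Global convergence of EM for univariate Gaussian mixtures with free weights'', arXiv:2612.34252.
\item[ ] Celeux, G., Chr\'etien, S., Forbes, F., and Mkhadri, A. (2001), ``A component-wise EM algorithm for mixtures'', {\em J. Comput. Graph. Statist.}, 10, 697--712; arXiv:1201.5913.
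\item[ ] Chen, Z., Li, Y., and Li, Z. (2025), ``Randomized coordinate gradient descent almost surely escapes strict saddle points'', arXiv:2508.07535.
\item[ ] Chen, Z., Li, Y., and Lu, J. (2023), ``On the global convergence of randomized coordinate gradient descent for nonconvex optimization'', {\em SIAM J. Optim.}, 33; arXiv:2101.01323.
\item[ ] Chr\'etien, S., and Hero, A. O. (2008), ``On EM algorithms and their proximal generalizations'', {\em ESAIM Probab. Stat.}, 12, 308--326.
\item[ ] Chr\'etien, S., Hero, A. O., and Perdry, H. (2012), ``Space alternating penalized Kullback proximal point algorithms for maximizing likelihood with nondifferentiable penalty'', {\em Ann. Inst. Statist. Math.}, 64, 791--809.
\item[ ] Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977), ``Maximum likelihood from incomplete data via the EM algorithm'', {\em J. Roy. Statist. Soc. Ser. B}, 39, 1--38.
\item[ ] Fessler, J. A., and Hero, A. O. (1994), ``Space-alternating generalized expectation-maximization algorithm'', {\em IEEE Trans. Signal Processing}, 42, 2664--2677.
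\item[ ] Fukumizu, K., Akaho, S., and Amari, S. (2002), ``Critical lines in symmetry of mixture models and its application to component splitting'', {\em Advances in Neural Information Processing Systems}, 15, 889--896.
\item[ ] Furstenberg, H., and Kifer, Y. (1983), ``Random matrix products and measures on projective spaces'', {\em Israel J. Math.}, 46, 12--32.
\item[ ] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016), ``Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences'', {\em Advances in Neural Information Processing Systems}, 29.
\item[ ] Kunstner, F., Kumar, R., and Schmidt, M. (2021), ``Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent'', {\em AISTATS}; arXiv:2011.01170.
\item[ ] Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019), ``First-order methods almost always avoid strict saddle points'', {\em Math. Program.}, 176, 311--337.
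\item[ ] Lindsay, B. G. (1983), ``The geometry of mixture likelihoods: a general theory'', {\em Ann. Statist.}, 11, 86--94.
\item[ ] Shub, M. (1987), {\em Global Stability of Dynamical Systems}, New York: Springer.
\item[ ] Sontag, E. D. (2002), ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification'', {\em J. Nonlinear Sci.}, 12, 553--583.
\item[ ] Vaida, F. (2005), ``Parameter convergence for EM and MM algorithms'', {\em Statistica Sinica}, 15, 831--840.
\item[ ] Wilkie, A. J. (1996), ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function'', {\em J. Amer. Math. Soc.}, 9, 1051--1094.
\item[ ] Wu, C. F. J. (1983), ``On the convergence properties of the EM algorithm'', {\em Ann. Statist.}, 11, 95--103.
\end{description}

\end{document}
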